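# Behavioral Causal Inference: Short Proofs of the Welfare Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiegler (2023) studies decision makers who estimate the effect of their actions from data that their own behavior generates. He shows that the equilibrium cost of using the wrong control variables depends on whether their types are ordered. This paper gives short, self-contained proofs of his bounds. One covariance identity, applied to a dominant type among those who err, replaces his layer decomposition and both of his inductions. A single construction handles every unordered set of types. The bound for heterogeneous preferences follows by adding a linear inequality over disjoint events. Two of the original hypotheses need amending, as I show by counterexamples.

## 1 Introduction

A person who wants to know whether an action works can compare people who took it with similar people who did not. His conclusion depends on which characteristics he holds fixed. It also depends on how those people chose their actions, and they may have relied on comparisons of the same kind. Spiegler (2023) asks how costly the resulting mistakes can be when choices and data are in equilibrium.

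In his model, a decision maker (DM) has a preferred action $t\in\{0,1\}$. He departs from it only if he wrongly believes that doing so improves an outcome $y$. One type of DM *dominates* another if he controls for every variable on which the other conditions his action. Spiegler's main result has three parts, his Propositions 1–3.

1. If $t$ is constant and domination is complete and quasitransitive, the equilibrium welfare loss is zero.
2. If $t$ is constant and types are not ordered by domination, the equilibrium probability of error can be arbitrarily close to one.
3. Suppose that $t$ varies and is the only determinant of $y$, that every type conditions on all his controls, and that domination is complete. Then the loss is at most $\Pr(t=1)\Pr(t=0)$.

I prove all three below, under the same numbers. For the upper bounds, I write each estimated effect as a sum with one term per type. Among the types who make a given mistake, one dominates the rest, and no term in his estimate can justify that mistake. This proves the first part, and it shows that in the third part all mistakes go in one direction. A count of these mistakes then finishes the proof. The second part follows from one example, in which the outcome is good only if all signals are good. For completeness, I also merge Spiegler's two remaining constructions into one.

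Two of the original statements are false if read literally. In the second part, "not ordered" must mean that domination is incomplete or has a strict cycle. A failure of quasitransitivity is not enough (Example 3.1). With this change, the first part becomes stronger and the two parts give an exact characterization. The third part requires that trembles be monotone in $t$. The original argument uses this property, although its definition of equilibrium does not impose it, and the bound fails without it (Example 4.1).

## 2 A Model

The model is that of Spiegler (2023). The action $a$, the outcome $y$ and the preference type $t$ take values in $\{0,1\}$. There are further variables $x=(x_1,\dots,x_K)$, each with finitely many values. The distribution of $(t,x,y)$ is exogenous, and $\gamma=p(t=1)$. The action has no causal effect on the outcome, so $y\perp a\mid(t,x)$. The DM's utility is $y-c\cdot\mathbf 1[a\ne t]$, where $c\in(0,1)$. His expected *welfare loss* is therefore

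$$L=c\cdot p(a\neq t).$$

A *data type* $i$ is drawn from a finite set $N$ with probability $\lambda_i$, independently of $(t,x,y)$. It is described by two sets $C_i\subseteq D_i\subseteq\{1,\dots,K\}$. The DM observes $x_{C_i}$ and controls for $x_{D_i}$. The type is *simple* if $C_i=D_i$. His strategy $\sigma_i(t,x)$ is the probability that he plays $a=1$, and it depends on $x$ only through $x_{C_i}$. Thus

$$p(a=1\mid t,x)=\sum_j\lambda_j\sigma_j(t,x).$$

Types with $\lambda_i=0$ affect neither the data nor the loss, so I discard them. I also discard values of $x$ that have probability zero.

An *$M$-cell* is an event of positive probability that fixes the value of $x_M$. If both actions occur on a cell $B$, its *contrast* is

$$d(B)=p(y=1\mid a=1,B)-p(y=1\mid a=0,B).$$

Type $i$ estimates the effect of $a$ on $y$ by

$$\Delta_i(x)=\sum_{D_i\text{-cells }B}p(B\mid x_{C_i})\,d(B).\tag{1}$$

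The weights in this average are exogenous. He regards $a$ as a best reply if it maximizes $a\Delta_i(x)-c\cdot\mathbf 1[a\ne t]$.

**Definition 1.** An *$\varepsilon$-equilibrium* is a strategy profile under which the contrasts in (1) are defined (as they are for any fully mixed profile), and only best replies receive probability above $\varepsilon$. An *equilibrium* $\sigma$ is a limit of $\varepsilon$-equilibria $\sigma^\varepsilon$ along a sequence $\varepsilon\to0$.

A superscript $\varepsilon$ marks quantities computed under $\sigma^\varepsilon$. Say that type $i$ *errs* at $(t,x)$ if $p(t,x)>0$ and $\sigma_i$ assigns positive probability to $a=1-t$ there. In that case, for all small $\varepsilon$,

$$\Delta_i^\varepsilon(x)\ge c\ \text{ if }t=0,\qquad \Delta_i^\varepsilon(x)\le -c\ \text{ if }t=1.\tag{2}$$

A contrast is the slope of a regression of $y$ on the binary variable $a$. That is, $d(B)=\operatorname{Cov}(a,y\mid B)/\operatorname{Var}(a\mid B)$. Since $y\perp a\mid(t,x)$, we may replace $a$ in the covariance by its expectation given $(t,x)$. This gives

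$$d(B)=\sum_{j\in N}\lambda_j\,\frac{\operatorname{Cov}(\sigma_j,y\mid B)}{\operatorname{Var}(a\mid B)},\tag{3}$$

where $\sigma_j$ stands for the random variable $\sigma_j(t,x)$.

## 3 Analysis: Homogeneous Preferences

Throughout this section $\gamma=0$, so that to err is to play $a=1$. Write $iPj$ ($i$ dominates $j$) if $D_i\supseteq C_j$, and let $P^*$ be the asymmetric part of $P$.

**Definition 2.** The types are *ordered* if every non-empty $S\subseteq N$ has a *dominant* member, that is, some $i\in S$ with $iPj$ for all $j\in S$.

The types are ordered if and only if $P$ is complete and $P^*$ has no cycle (Sen (1970)). Indeed, without cycles, some member of $S$ is $P^*$-dominated by no other, and completeness makes him dominant. Conversely, an incomparable pair or a $P^*$-cycle has no dominant member. In particular, the types are ordered whenever $P$ is complete and *quasitransitive*, meaning that $P^*$ is transitive.

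**Proposition 1.** *Let $\gamma=0$. If the types are ordered, then $L=0$ in every equilibrium.*

**Proof.** Suppose the set $S$ of types who err somewhere is non-empty. Let $i$ be dominant in $S$, and suppose he errs at $(0,x)$. Take any cell $B$ with positive weight in $\Delta_i(x)$, and consider the terms of (3) under $\sigma^\varepsilon$.

If $j\in S$, then $C_j\subseteq D_i$. Hence $\sigma_j^\varepsilon$ is constant on $B$, and $j$'s term is zero. If $j\notin S$, then $\sigma^\varepsilon_j\to0$, so the numerator of $j$'s term tends to zero. Its denominator has a positive limit, because on $B$ type $j$ plays $0$ and type $i$ sometimes plays $1$. Therefore $d^\varepsilon(B)\to0$. By (1), $\Delta_i^\varepsilon(x)\to0$, contradicting (2). ∎

**Proposition 2.** *Let $\gamma=0$. If the types are not ordered, then for all $c,\beta\in(0,1)$ there exist $\lambda$, a distribution of $(x,y)$, and an equilibrium with $p(a=1)>\beta$.*

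**Proof.** Let $\lambda$ be uniform on a non-empty set $S$ that has no dominant member. Let $x_1,\dots,x_K\in\{0,1\}$ be i.i.d., and set

$$y=\prod_{k=1}^Kx_k,\qquad \sigma_i(0,x)=\prod_{k\in C_i}x_k,\qquad\sigma_i(1,x)=1.$$

Choose the distribution of $x_k$ so that $r=p(y=1)$ satisfies $\max\{\beta,\sqrt c\}<r<1$. Since $y=1$ implies $a=1$, we have $p(a=1)>\beta$.

Fix $i\in S$, and let $B$ be the cell on which $x_k=1$ for all $k\in D_i$. On every other $D_i$-cell, $y=0$, so its contrast is zero under any trembles. Both actions occur on $B$, because some $j\in S$ conditions on a variable outside $D_i$. The event $y=1$ is contained in $B\cap\{a=1\}$, so $d(B)=p(y=1\mid a=1,B)\ge r$.

Thus $\Delta_i(x)=p(B\mid x_{C_i})\,d(B)$ is at least $r^2>c$ where $\sigma_i(0,x)=1$, and it is zero elsewhere. All prescribed actions are strict best replies. By continuity of $d(B)$, they remain so when every type trembles with a small probability $\varepsilon$. ∎

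Hence a zero loss is guaranteed exactly when the types are ordered. The next example shows why the dividing line cannot be quasitransitivity.

*Example 3.1*

Take three types with $C_i=\{i\}$ and

$$D_1=\{1,2,3\},\qquad D_2=\{2,3\},\qquad D_3=\{1,3\}.$$

Then $1P^*2$ and $2P^*3$, while types 1 and 3 dominate each other. So $P$ is not quasitransitive. Yet the types are ordered: type 1 is dominant in any set that contains him, and type 2 is dominant in $\{2,3\}$. By Proposition 1, the loss is always zero, contrary to the statement of Spiegler's Proposition 2. □

## 4 Analysis: Heterogeneous Preferences

Now let $\gamma\in(0,1)$. An equilibrium has *monotone trembles* if its approximating profiles can be chosen so that

$$\sigma_i^\varepsilon(1,x)\ge\sigma_i^\varepsilon(0,x)\quad\text{for all } i \text{ and } x.$$

Spiegler treats this inequality as a consequence of the DM's preferences. He applies it to fully mixed strategies in his Example 4.1, and uses it in Steps 2 and 3 of the proof of his Proposition 3.

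**Proposition 3.** *Suppose that all types are simple, $P$ is complete, and $y\perp x\mid t$. Then $L\le\gamma(1-\gamma)$ in every equilibrium with monotone trembles.*

**Proof.** By assumption, the sets $C_i=D_i$ are nested. Let $\delta=p(y=1\mid t=1)-p(y=1\mid t=0)$. Exchanging the labels $0$ and $1$ of both $a$ and $t$ preserves the hypotheses and the conclusion, so assume $\delta\ge0$.

**Step 1: No type errs at $t=1$.** Otherwise, let $i$ be dominant in the set $S$ of types who do. Suppose he errs at $(1,x)$, and let $B$ be the $C_i$-cell of $x$. Since $y\perp x\mid t$, the numerators in (3) under $\sigma^\varepsilon$ are $\delta\operatorname{Cov}(\sigma_j^\varepsilon,t\mid B)$.

If $j\in S$, then on $B$ the strategy $\sigma_j^\varepsilon$ is a non-decreasing function of $t$ alone, so $j$'s term is non-negative. If $j\notin S$, then $\sigma_j=1$ whenever $t=1$, so his numerator tends to $\delta\, p(t=1\mid B)\,(1-E[\sigma_j\mid B])\ge0$. His denominator has a positive limit, because at $(1,x)$ type $j$ plays $1$ and type $i$ sometimes plays $0$. Therefore $\liminf\Delta_i^\varepsilon(x)=\liminf d^\varepsilon(B)\ge0$, contradicting (2).

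**Step 2: Counting the errors at $t=0$.** Whenever a type $i$ errs at $(0,x)$, mark the $C_i$-cell of $x$. By (2), every marked cell $B$ satisfies, for small $\varepsilon$,

$$c\le d^\varepsilon(B)=\delta\,\big[p^\varepsilon(t=1\mid a=1,B)-p^\varepsilon(t=1\mid a=0,B)\big]\le\frac{p(t=1,B)}{p^\varepsilon(a=1,B)}.$$

By Step 1, the last denominator tends to $p(t=1,B)+p(a\ne t,B)$. Hence

$$c\cdot p(a\ne t,B)\le(1-c)\cdot p(t=1,B).\tag{4}$$

Any two marked cells are nested or disjoint. The maximal ones are therefore disjoint, and they cover all errors. Adding (4) over them gives $L\le(1-c)\gamma$. Step 1 also gives $L\le c(1-\gamma)$. Use the first bound if $c\ge\gamma$ and the second if $c\le\gamma$. ∎

With the normalization $\delta\geq 0$, the proof yields the finer bound $L\le\min\{(1-c)\gamma,\ c(1-\gamma)\}$.

The value $\gamma(1-\gamma)$ is attained in the setting of Spiegler's Example 4.1, where $K=0$ and $y=t$. Let $c=\gamma$, $\sigma^\varepsilon(0)=1-\varepsilon$ and $\sigma^\varepsilon(1)=1-\varepsilon^3$. Then $\Delta^\varepsilon=\gamma+\gamma(1-\gamma)\varepsilon+O(\varepsilon^2)$, which exceeds $c$ for small $\varepsilon$. So always playing $1$ is an equilibrium, with $L=\gamma(1-\gamma)$.

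*Comment: The role of trembles.* Limit strategies are always monotone. If $\sigma_j(0,x)>0$, then $\Delta_j^\varepsilon(x)\ge c$ for small $\varepsilon$, which forces $\sigma_j(1,x)=1$. When both actions occur on $B$ in the limit, Step 1 can therefore be applied to $\sigma$ itself. Thus Proposition 3 also holds, with no condition on trembles, for every equilibrium whose contrasts are defined in the limit. For other equilibria, the condition cannot be dropped.

*Example 4.1*

Let $K=0$, $y=t$, $\gamma=0.9$ and $c=0.8$. Take $\sigma^\varepsilon(0)=\varepsilon$ and $\sigma^\varepsilon(1)=\varepsilon^2$. Almost everyone who plays $1$ has $t=0$, so $\Delta^\varepsilon\to-0.9<-c$. Always playing $0$ is then an equilibrium in the sense of Definition 1. Its loss is $0.72$, whereas $\gamma(1-\gamma)=0.09$. □

Spiegler (2023) asks whether his results for this setting extend to types that are not simple. Proposition 3 does not.

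*Example 4.2*

Take two equally likely types, with $C_1=D_1=\{1\}$, $C_2=\{2\}$ and $D_2=\{1,2\}$. They are ordered. Let $y=t$ and $c=1/9$, and let $(t,x)$ be distributed as follows.

| Probability | $t$ | $x_1$ | $x_2$ |
|---|---|---|---|
| 1/20 | 1 | 1 | 1 |
| 1/20 | 0 | 1 | 1 |
| 12/20 | 0 | 1 | 0 |
| 6/20 | 0 | 0 | 1 |

Type $i$ plays $\max\{t,x_i\}$. He trembles with probability $\varepsilon$ at $t=0$ and $\varepsilon^2$ at $t=1$, so the trembles are monotone.

The contrast of the cell $\{x_1=1\}$ tends to $1/(1+1+6)=1/8$. The contrast of $\{x_1=x_2=1\}$ tends to $1/2$, and this cell has weight $1/4$ in type 2's estimate at $x_2=1$. On all other cells that enter (1), $y=0$. Thus $\Delta_i^\varepsilon\to1/8>c$ at $x_i=1$, and $\Delta_i^\varepsilon=0$ at $x_i=0$. The profile is an equilibrium, with error probability $(1+6+3)/20=1/2$. Its loss is $1/18$, which exceeds $\gamma(1-\gamma)=19/400$. □

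Finally, the two constructions behind Spiegler's Propositions 4 and 5 can be verified together. His Proposition 5 is worded with an error probability equal to one. What his proof establishes is the approximation stated here.

**Proposition 4.** *Suppose that all types are simple and $P$ is incomplete. Fix $\gamma,c\in(0,1)$. For suitable $\lambda$ and $p(x,y\mid t)$, the equilibrium probability of error can be made arbitrarily close to $1$. Subject to $y\perp x\mid t$, it can be made arbitrarily close to $\max\{\gamma,1-\gamma\}$.*

**Proof.** Put weight $1/2$ on each of two incomparable types, labeled so that $1\in C_1\setminus C_2$ and $2\in C_2\setminus C_1$. Hold the other $x$ variables constant. Let $(x_1,x_2)$ range over $00$, $11$, $01$, $10$ and $22$, with $y=1$ exactly at $00$ and $11$. Give $01$ and $10$ positive probabilities that are arbitrarily small relative to those of both $00$ and $11$. Type $i$ plays $x_i$ if $x_i\in\{0,1\}$, and he plays $t$ if $x_i=2$.

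On the cell $\{x_i=v\}$ with $v\in\{0,1\}$, the action $1-v$ occurs, but only with $y=0$. The action $v$ almost always comes with $y=1$. So $v$ is a strict best reply for both values of $t$. On $\{x_i=2\}$ we have $y=0$, so $t$ is a strict best reply under any trembles. The profile is thus an equilibrium, however $t$ is related to $x$.

For the first claim, omit $22$ and let $t=1$ exactly at $00$. For the second, either let $t=y$ and give $00$ probability close to $\gamma$, or let $t=1-y$ and give $11$ probability close to $1-\gamma$. ∎

## 5 Relation to Earlier Proofs

The model and the bounds are due to Spiegler (2023). A revised version was published as Spiegler (2025). I have not been able to consult the proofs in that version, so the numbering, comparisons and corrections in this paper refer to the arXiv text. I know of no proofs by other authors.

Spiegler proves Proposition 1 by partitioning the types into layers and applying induction to the layers. He obtains Step 1 of Proposition 3 by a second induction. The underlying idea, that a type is not confounded by those he dominates, is his. Applying it directly to the set of erring types removes the partition and both inductions. Formula (3), which is the textbook regression slope, also accounts for the trembles in the same stroke. The original inductions leave these implicit.

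The product outcome in Proposition 2 comes from Spiegler's Example 3.1. His proof treats incomparable pairs and cycles of length three separately, and in each case it selects particular variables and computes posteriors. Letting each type respond to all of his signals makes the cases, the selection and the computation unnecessary. It also covers longer cycles.

The largest change is in the second half of Proposition 3. Spiegler bounds the loss at each $x$ through the *best*-informed type $i(x)$ who errs there. He maximizes a ratio over the error rate, and then invokes concavity to bound

$$\sum_x p(t=0,x)\,p(t=1\mid x_{C_{i(x)}})$$

by $\gamma(1-\gamma)$. This last inequality can fail. Let $x$ be a fair binary variable, with $p(t=1\mid x)=x/2$, $y=t$ and $c<1/3$. Let half the DMs observe $x$ and play $\max\{t,x\}$, while the rest observe nothing and play $1$. With the trembles of Example 4.2, the first group estimates $x/2$ and the second estimates $1/3$, so this is an equilibrium. The sum equals $1/4$, whereas $\gamma(1-\gamma)=3/16$.

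Step 2 works instead with the cells of the *least*-informed types who err. These cells are disjoint and (4) is linear, so addition suffices. Passing to maximal cells is the standard stopping-time device behind the maximal inequality for martingales (Doob (1953)). That inequality itself is not needed here.

## 6 Conclusion

An order on the types limits the cost of bad controls in two ways. First, any group of erring types has a member who controls for everything the group observes. When preferences are homogeneous, this rules out all errors. When they are heterogeneous and determine the outcome, it rules out errors in one direction. Second, when types are simple, the events on which they err are nested or disjoint, so the remaining errors can be counted one event at a time. Example 4.2 shows that the resulting bound can fail when types adjust for variables they do not observe. I have not determined the tight bound for that case.
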